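\documentclass[nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\def\rr{\mathbb{R}}
\def\cc{\mathbb{C}}
\def\zz{\mathbb{Z}}
\def\ee{\mathbb{E}}
\def\BB{\mathcal{B}}
\def\LL{\mathcal{L}}
\def\poly{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Ind}{Ind}

\begin{document}

\title{Certifying Irreducibility for a Fixed Compact Lie Group\\ from Polylogarithmically Many Random Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We ask how many traces of independent Haar-random group elements it takes to decide whether a $d$-dimensional representation is irreducible.
  The certificate of Montealegre-Mora, Rosset, Bancal and Gross uses on the order of $d^2$ traces, and this many samples are necessary if the group may grow with $d$.
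  For a fixed compact Lie group with non-abelian identity component, we show that the answer is $(\log d)^{h+1+o(1)}$, where $h$ is the largest Coxeter number of a simple factor.
  The upper bound is attained by a capped second moment and tolerates a constant additive error in every trace.
  The lower bound holds for every test that sees only the dimension and the exact sampled traces.
  It rests on a construction, in any number of variables, of trigonometric polynomials with non-negative integer coefficients that are small in measure outside a small cube.
  As an application, suppose that representation matrices of size $n$ can be sampled accurately in time $O(n^2)$.
  Then, for a fixed group as above, a $d$-dimensional subspace can be certified as close to an irreducible one in time $n^2(\log d)^{h+1+o(1)}$, without multiplying matrices or group elements.
\end{abstract}

\maketitle

\section{Introduction}
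\label{sec:intro}

Numerical decompositions of group representations are used to reduce the size of optimization problems with symmetry.
Rigorous decomposition methods such as~\cite{babai} are expensive, while fast ones such as RepLAB~\cite{replab} are heuristic.
Montealegre-Mora, Rosset, Bancal and Gross~\cite{mrbg} therefore proposed to run a heuristic and to certify its output afterwards.

Their irreducibility certificate is based on the second moment $\ee|\chi(g)|^2$ of the character, which equals $1$ for an irreducible representation and is at least $2$ otherwise.
They estimate it from traces of random words, which stand in for Haar samples.
The only pointwise bound available in dimension $d$ is $|\chi|^2\le d^2$, and so the number of traces is of order $d^2$.
Over all compact groups this is the true cost (Rem.~\ref{rem:pauli}).
Often, however, the group is fixed and only the representation grows, as for the rotation symmetry of a spin system.
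\emph{How many random traces does a given group require?}

The difficulty is that a reducible character may have very many constituents.
These can cancel on most of the group, leaving the second moment on a set that the samples never visit.
We show that this does happen, and we determine how small the set can be.

Let $m_G(d)$ be the least $m$ for which some randomized rule, given $\chi(1)$ and the values of $\chi$ at $m$ independent Haar-random elements, decides whether $\chi$ is irreducible.
The rule may depend on $G$, and must err with probability at most $1/3$ on every character of dimension at most $d$.

\begin{result}
  \label{res:samples}
  Let $G$ be a compact Lie group with non-abelian identity component.
  Let $h$ be the largest Coxeter number of a simple factor of its Lie algebra, and let $s$ be the number of simple factors attaining it.
  There are constants $c,C>0$, depending on $G$, such that for all large $d$:
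  \begin{enumerate}
    \item{}[Upper bound] $m_G(d)\le C\BB(d)$, where
    \begin{align*}
      \BB(d):=(\log d)^{h+1}(\log\log d)^{h(s-1)}.
    \end{align*}
    This many samples suffice even if each trace is changed arbitrarily by at most $1/8$.
    \item{}[Lower bound] $m_G(d)\ge c\,(\log d/\log\log d)^{h+1}$.
  \end{enumerate}
\end{result}

The exponent $h+1$ is $3$ for $\mathrm{SU}(2)$, $k+1$ for $\mathrm{U}(k)$ with $k\ge2$, and $31$ for $E_8$.
For a simple group it is the dimension divided by the rank.
The upper bound gives a certificate whose cost is nearly that of reading one matrix.

\begin{result}
  \label{res:time}
  Fix $G$ as in Result~\ref{res:samples}.
  Let $\rho$ be a unitary representation on $\cc^n$, let $\pi$ be an orthogonal projection of rank between $1$ and $d$, where $d\ge16$, and let $0<\epsilon\le1/4$ and $0<p<1/2$.
  Assume that:
  \begin{enumerate}
    \item The entries of $\pi$ are known up to an error $\epsilon_0\le\min\{\epsilon,n^{-1/2}\}/(100n)$.
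    \item One can draw a Haar-random $g$ and obtain the entries of $\rho(g)$ up to an error $\epsilon_0$ in time $O(n^2)$.
  \end{enumerate}
  Then there is a test with the following properties.
  \begin{enumerate}
    \item{}[False positives] If $\pi$ is not within Frobenius distance $\epsilon$ of the projection onto an irreducible invariant subspace, the test accepts with probability at most $p$.
    \item{}[False negatives] If $\pi$ is within $\epsilon/2$ of such a projection, the test rejects with probability at most $2p$.
    \item{}[Runtime] The test uses $O(n^2\BB(d)\log(1/p))$ arithmetic operations, with a constant depending on $G$.
  \end{enumerate}
\end{result}

The corresponding runtime in~\cite{mrbg} is $O((n^3\log n+Dd^2\log d)\log(1/p))$, where $D$ is the cost of a group multiplication, and it is stated for $\epsilon=o(1/(n^2\log n))$.
That result covers all compact groups, whereas ours is asymptotic in $d$ for one group at a time.
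We have not optimized the constants, and the two bounds of Result~\ref{res:samples} differ by a power of $\log\log d$.
The lower bound does not apply to algorithms that inspect the sampled elements or their matrices, or that choose where to evaluate the character.

Several earlier lines of work come close to ours.
Oono and Yoshida~\cite{oono} test with constantly many queries whether a bounded function on a finite group is close to a multiple of an irreducible character.
This does not decide irreducibility, because $\chi/d$ is close to zero whenever $\chi$ has few constituents.

The size of an \emph{irreducible} character of a compact Lie group is well understood.
Work of Clerc, Dooley, and Giulini--Soardi--Travaglini shows that those of a simply connected simple group are uniformly bounded in $L^q$ exactly when $q<2+2/h$ (see~\cite{giulini}), and recent pointwise bounds are given in~\cite{lizhang}.
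The Coxeter number enters our problem for the same reason, namely the vanishing of the Weyl denominator.
A certificate, however, needs a \emph{lower} bound that holds for all \emph{reducible} characters.

We obtain such a bound from the integrality of weight multiplicities.
The argument is related to the lower bounds of Borwein and Erd\'elyi~\cite{borwein} for polynomials with restricted coefficients on arcs.
It isolates initial Fourier coefficients with an analytic multiplier, an idea familiar from McGehee, Pigno and Smith~\cite{mps}.

In the opposite direction, the recent preprint~\cite{vanishing} shows that polynomials in one variable with positive integer coefficients can be uniformly small on the circle outside any arc around $1$.
We need smallness only in measure, but in several variables and with the optimal order for the logarithm of the coefficient sum (Thm.~\ref{thm:poly}).
Products of one-variable polynomials do not give this, since the set where a factor is large is a whole slab.
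Our construction combines rounding against a small integer polynomial, as in Fekete and Szeg\H{o}~\cite{fekete}, with noise-shaping quantization~\cite{gunturk} and a classification of resonances in the style of Nekhoroshev~\cite{nekhoroshev}.

Sec.~\ref{sec:prelim} fixes notation.
Secs.~\ref{sec:upper} and~\ref{sec:lower} prove the two parts of Result~\ref{res:samples}, and Sec.~\ref{sec:time} proves Result~\ref{res:time}.
The polynomials are constructed in App.~\ref{app:poly}.

\section{Mathematical setting}
\label{sec:prelim}

Throughout, $G$, $h$ and $s$ are as in Result~\ref{res:samples}, and $d\ge16$.
We write $G^0$ for the identity component and $\Gamma=G/G^0$.
A \emph{character} is the trace of a non-zero finite-dimensional complex representation.
Expectations over $G$ refer to Haar measure, and $\|\chi\|^2=\ee|\chi|^2$ is the sum of the squared multiplicities in $\chi$.
On a torus, $\nu$ is the Haar probability measure and $\|\cdot\|_2$ the norm of $L^2(\nu)$.
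Constants may depend on $G$ and may change from line to line.

Let $T$ be a maximal torus of $G^0$, with roots $\Phi$, positive roots $\Phi^+$, Weyl group $W$ and Weyl vector $\varrho$.
An irreducible root system of rank $r$ and Coxeter number $h'$ has $rh'$ roots.
Its highest root involves every simple root and is the only root of the maximal height $h'-1$~\cite[Chap.~VI]{bourbaki}.

Put $J(t)=\prod_{\alpha\in\Phi}|1-\alpha(t)|$.
For connected $G$, Weyl's integration formula says that a class function $f$ satisfies
\begin{align}
  \label{eq:weyl}
  \ee f=\frac1{|W|}\int_T fJ\,d\nu .
\end{align}
For any character $\chi$, the function $P_\chi=\chi|_T\prod_{\alpha\in\Phi^+}(1-\alpha^{-1})$ is a trigonometric polynomial with \emph{integer} coefficients, and $|P_\chi|^2=|\chi|^2J$.

\section{The trace certificate}
\label{sec:upper}

The certificate replaces the bound $d^2$ on $|\chi|^2$ by a much smaller cap $B$.

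\begin{algo}[Capped trace certificate]
  \label{alg:cap}
  \emph{Input:} a cap $B\ge1$ and an error probability $p$.
  \begin{enumerate}
    \item Set $m=\lceil250B\log(1/p)\rceil$ and draw independent Haar samples $g_1,\dots,g_m$.
    \item Obtain numbers $y_i$ with $|y_i-\chi(g_i)|\le1/8$.
    \item Return \emph{True} if $\frac1m\sum_i\min\{|y_i|^2,B\}<1.4$, and \emph{False} otherwise.
  \end{enumerate}
\end{algo}

\begin{theorem}
  \label{thm:upper}
  There is a constant $C$ such that, with $B=C\BB(d)$, Alg.~\ref{alg:cap} decides the irreducibility of any character of dimension at most $d$ with error probability at most $p$.
\end{theorem}

Capping can only lower the second moment.
The point is that it cannot lower it much below $2$ when $\chi$ is reducible.

\begin{theorem}
  \label{thm:cap}
  For every integer $k\ge1$ and every $\eta\in(0,1)$ there is a constant $C=C(G,k,\eta)$ such that all characters of dimension at most $d$ and all $B\ge C\BB(d)$ satisfy
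  \begin{align*}
    \ee\min\{|\chi|^2,B\}\ge(1-\eta)\min\{\|\chi\|^2,k\}.
  \end{align*}
\end{theorem}

We first treat connected groups, and then add the other components and the noise.

\subsection{The connected case}

We begin with a weighted inequality for integer polynomials.
Its case $k=1$ follows from Jensen's inequality, but detecting reducibility requires larger $k$.

\begin{proposition}
  \label{prop:szego}
  Let $P\ne0$ be a trigonometric polynomial with integer coefficients on a torus $T$, let $w:T\to(0,1]$ be continuous, and let $k\ge1$ be an integer.
  Then
  \begin{align*}
    \int_T|P|^2w\,d\nu\ge\min\{\|P\|_2^2,k\}\Big(1-k\int_T\log\frac1w\,d\nu\Big).
  \end{align*}
\end{proposition}
\begin{proof}
  Choose a homomorphism $\xi:\mathrm U(1)\to T$ that sends the frequencies of $P$ to distinct powers $z^j$, and order the terms of $P$ by increasing $j$.
  Let $Q$ be the sum of the first $k$ terms, or of all terms if there are fewer.
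  Integrality and Cauchy--Schwarz give
  \begin{align*}
    \|Q\|_2^2\ge\min\{\|P\|_2^2,k\},\qquad \|Q\|_\infty^2\le k\|Q\|_2^2 .
  \end{align*}

  Fix $t\in T$ and write $P_t(z)=P(t\xi(z))$, and likewise $Q_t$ and $w_t$.
  Then $\|Q_t\|_2=\|Q\|_2$.
  Let $a_t=\int\log(1/w_t)$, and let $F$ be the outer function on the unit disc with $|F|^2=w_t$ on the circle and $F(0)=e^{-a_t/2}$.
  All frequencies of $(P_t-Q_t)F$ exceed those of $Q_t$.
  Since $1-\operatorname{Re}F$ is non-negative and has mean $1-F(0)\le a_t/2$,
  \begin{align*}
    \operatorname{Re}\int P_tF\overline{Q_t}
    =\int|Q_t|^2\operatorname{Re}F
    \ge\|Q\|_2^2-\|Q\|_\infty^2\frac{a_t}2
    \ge\|Q\|_2^2\Big(1-\frac{ka_t}2\Big).
  \end{align*}
  By Cauchy--Schwarz, $\int|P_t|^2w_t\ge\|Q\|_2^2(1-ka_t/2)_+^2\ge\|Q\|_2^2(1-ka_t)$.
  Averaging over $t$ proves the claim if its right-hand side is positive, and otherwise there is nothing to prove.
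\end{proof}

Prop.~\ref{prop:szego} measures sets by $\nu$, while the samples have density proportional to $J$.
The next estimate compares the two.
Its exponent is the classical one behind the $L^q$ threshold mentioned in Sec.~\ref{sec:intro}; we include a proof to keep track of the logarithm.

\begin{proposition}
  \label{prop:sublevel}
  For $0<u\le1/2$ it holds that $\nu\{J\le u\}\le Cu^{1/h}\log^{s-1}(1/u)$.
\end{proposition}
\begin{proof}
  Let $\Psi$ be an irreducible component of the root system formed by the roots in some subspace, and let $\Phi'$ be the component of $\Phi$ containing it.
  Take $\Psi\cap\Phi^+$ as positive system.
  The highest root of $\Psi$ has height in $\Psi$ at most its height in $\Phi'$, which is at most $h-1$.
  If both inequalities are equalities, this root is the highest root of $\Phi'$ and every simple root of $\Psi$ is simple in $\Phi'$, so $\Psi=\Phi'$.
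  Hence a $j$-dimensional subspace spanned by roots contains at most $hj$ roots.
  Equality requires these roots to be a union of components of $\Phi$ with Coxeter number $h$.

  Let $r$ be the rank of $\Phi$.
  Given $t$, choose roots $\beta_1,\dots,\beta_r$ successively, with $\beta_j$ minimizing $x_j=|1-\beta_j(t)|$ among the roots outside the span of its predecessors.
  Let $N_j$ be the number of roots in the span of $\beta_1,\dots,\beta_j$, and $N_0=0$.
  Then $x_1\le\dots\le x_r$ and
  \begin{align*}
    \log\frac1{J(t)}\le\sum_j(N_j-N_{j-1})\log\frac2{x_j}.
  \end{align*}

  Now fix one of the finitely many possible tuples $(\beta_j)$.
  Under $\nu$ the $\beta_j(t)$ are independent and uniform on the circle, and $\nu\{x_j/2\le y\}=\frac2\pi\arcsin y\le y$.
  So the variables $\log(2/x_j)$ can be coupled to lie below independent exponential variables of mean one.
  Let $X_1\ge\dots\ge X_r$ be the order statistics of the latter, and $X_{r+1}=0$.
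  On the event that this tuple is the chosen one,
  \begin{align*}
    \log\frac1J\le\sum_j(N_j-N_{j-1})X_j=\sum_j\frac{N_j}j\cdot j(X_j-X_{j+1}).
  \end{align*}
  The variables $j(X_j-X_{j+1})$ are again independent exponentials of mean one~\cite{renyi}.
  Their weights $N_j/j$ are at most $h$, and at most $s$ of them equal $h$.
  The sum therefore exceeds $x\ge0$ with probability at most $C(1+x)^{s-1}e^{-x/h}$.
  A union bound over the tuples finishes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:cap} for connected $G$]
  We may assume that $B\ge1$ and $\ee\min\{|\chi|^2,B\}\le k$.
  By eq.~\eqref{eq:weyl}, the set $E=\{t\in T:|\chi(t)|^2>B\}$ then satisfies $\int_EJ\,d\nu\le k|W|/B$.
  Hence, for $u\le1/2$,
  \begin{align*}
    \nu(E)\le Cu^{1/h}\log^{s-1}\frac1u+\frac{k|W|}{Bu}.
  \end{align*}
  Take $u=c(\log d)^{-h}(\log\log d)^{-h(s-1)}$.
  Choosing first $c$ small and then $B/\BB(d)$ large, both independently of $d$, gives $\nu(E)\le\eta/(2k|W|\log d)$.

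  The weight $w=B/\max\{B,|\chi|^2\}$ equals $1$ off $E$ and is at least $d^{-2}$ on $E$.
  Thus $\int\log(1/w)\,d\nu\le\eta/(k|W|)$.
  Prop.~\ref{prop:szego}, with $k|W|$ in place of $k$, yields
  \begin{align*}
    |W|\,\ee\min\{|\chi|^2,B\}=\int_T|P_\chi|^2w\,d\nu\ge(1-\eta)\,|W|\min\{\|\chi\|^2,k\}.
  \end{align*}
\end{proof}

\subsection{The full certificate}

On the other components of $G$ we only need an upper bound.

\begin{proposition}
  \label{prop:envelope}
  There is $\Theta\in L^2(G)$ such that $|\chi|\le l\,\Theta$ whenever $\chi|_{G^0}$ is a sum of $l$ irreducible characters.
\end{proposition}
\begin{proof}
  Let $\Theta$ be the supremum of $|\chi|/l$ over the countably many characters of $G$.
  Every component contains an element $x$ that normalizes $T$ and preserves $\Phi^+$.
  Let $S$ be the identity component of the centralizer of $x$ in $T$, with Lie algebra $\mathfrak s$, and let $\mathfrak n$ be the sum of the positive root spaces.
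  For $t\in S$ put $\delta(t)=|\det(1-\Ad(xt)|_{\mathfrak n})|$.

  Let $V$ afford $\chi$.
  By Kostant's theorem~\cite{kostant}, the $\mathfrak n$-homology of an irreducible $G^0$-module has total dimension $|W|$, so $\dim H_*(\mathfrak n,V)=l|W|$.
  The element $xt$ acts on the complex $\bigwedge^*\mathfrak n\otimes V$ with eigenvalues of modulus one.
  Its alternating traces on the complex and on the homology agree, so $|\chi(xt)|\delta(t)\le l|W|$.
  Thus $\Theta(xt)\le|W|/\delta(t)$.

  The torus $S$ contains regular elements of $G^0$, because $x$ fixes the sum of the positive coroots.
  It is therefore a maximal torus of the centralizer of $x$.
  By~\cite[Sec.~IV.4]{btd}, the map $G^0/S\times S\to xG^0$, $(gS,t)\mapsto gxtg^{-1}$, is onto.
  Its Jacobian is $|\det(1-\Ad(xt)|_{\mathfrak g/\mathfrak s})|\le C\delta(t)^2$.
  The area formula now gives $\int_{xG^0}\Theta^2<\infty$.
\end{proof}

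\begin{proof}[Proof of Thm.~\ref{thm:cap}]
  Suppose that $\chi|_{G^0}$ has squared norm at least $k|\Gamma|$ as a character of $G^0$.
  By the connected case with $k|\Gamma|$ in place of $k$, the identity component alone contributes $(1-\eta)k$.

  Otherwise $\chi|_{G^0}$ has fewer than $k|\Gamma|$ irreducible summands.
  Prop.~\ref{prop:envelope} then gives
  \begin{align*}
    \|\chi\|^2-\ee\min\{|\chi|^2,B\}\le\ee\,(k^2|\Gamma|^2\Theta^2-B)_+ .
  \end{align*}
  This is at most $\eta\le\eta\|\chi\|^2$ once $B$ exceeds a constant.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
  Take $C$ from Thm.~\ref{thm:cap} with $k=2$ and $\eta=1/20$.
  Whatever the errors are, $\min\{|y_i|^2,B\}$ lies between
  \begin{align*}
    Z_i^-=\big(\min\{|\chi(g_i)|,\sqrt B\}-\tfrac18\big)_+^2
    \qquad\text{and}\qquad
    Z_i^+=\min\big\{(|\chi(g_i)|+\tfrac18)^2,B\big\}.
  \end{align*}
  Each of these sequences is i.i.d.\ in $[0,B]$.
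  By the triangle inequality in $L^2$, we have $\ee Z_i^+\le(9/8)^2<1.27$ for irreducible $\chi$, and $\ee Z_i^-\ge(\sqrt{1.9}-1/8)^2>1.57$ for reducible $\chi$.
  In either case, Chernoff's bound shows that the relevant average falls on the wrong side of $1.4$ with probability at most $\exp(-m/(250B))\le p$.
\end{proof}

\begin{remark}
  \label{rem:pauli}
  No such bound holds uniformly in the group.
  Let $d=2^j$ and take the product of the Pauli groups on $j$ and $j-1$ qubits.
  The defining character of the first factor is irreducible, twice that of the second is reducible, and both have dimension $d$.
  Each vanishes with probability at least $1-4/d^2$, so at least $d^2/12$ samples are needed.
\end{remark}

\section{The lower bound}
\label{sec:lower}

We now exhibit a reducible representation whose traces imitate those of an irreducible one.

\begin{theorem}
  \label{thm:lower}
  For all large $d$, the group $G$ has an irreducible and a reducible character of the same dimension, at most $d$, whose values at a Haar-random element have laws within total variation distance $C(\log\log d/\log d)^{h+1}$.
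\end{theorem}

With $m$ samples this distance grows by a factor of at most $m$, while a rule with error $1/3$ needs distance at least $1/3$.
So Thm.~\ref{thm:lower} gives the second part of Result~\ref{res:samples}.

\subsection{Characters that almost vanish}

The main ingredient is the following statement, proved in App.~\ref{app:poly}.
Let $U=[-1/\ell,1/\ell]^r\subset\rr^r/\zz^r$.

\begin{theorem}
  \label{thm:poly}
  For all integers $r,a\ge1$ there is a constant $C$ with the following property.
  For every large integer $\ell$ there is a trigonometric polynomial $P\ne0$ on $\rr^r/\zz^r$, of degree at most $\ell^C$ and with non-negative integer coefficients, such that
  \begin{align*}
    \log P(0)\le C\ell^r\log\ell,
    \qquad
    \nu\{t\notin U:|P(t)|>\ell^{-a}\}\le\ell^{-a}.
  \end{align*}
\end{theorem}

For $a\ge r$ the order $\ell^r\log\ell$ is optimal.
Indeed, a non-zero integer polynomial has $\int\log|P|\,d\nu\ge0$, while here this integral is at most $(2^r+1)\ell^{-r}\log P(0)-\frac a2\log\ell$.

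For the rest of this section we replace $G$ by its image in $\mathrm{Aut}([\mathfrak g,\mathfrak g])$.
This is harmless, since pulling a character back from a quotient preserves its dimension, its irreducibility and the law of its values.
Now $G^0$ is a product of simple adjoint groups, and $\Gamma$ acts faithfully on its dominant weights by diagram automorphisms.
Fix a simple factor $G_1$ with Coxeter number $h$, and let $r$ be its rank.

\begin{proposition}
  \label{prop:small}
  For every integer $b\ge1$ and all large $\ell$, there is a real-valued character $\psi$ of $G$ with
  \begin{align*}
    \log\psi(1)\le C\ell^r\log\ell,
    \qquad
    \Pr[\,|\psi(g)|>\ell^{-b}\,]\le C\ell^{-r(h+1)},
  \end{align*}
  where $C$ depends only on $G$ and $b$.
\end{proposition}
\begin{proof}
  We first work in $G_1$, whose character lattice we identify with $\zz^r$ through the simple roots.
  Take $P$ from Thm.~\ref{thm:poly} with $a=\max\{2b+2,r(h+1)\}$, and let $P_u$ be its coefficients.
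  Choose a multiple $\kappa$ of $2\varrho$, of size $\ell^{O(1)}$, such that $\kappa+u$ is dominant whenever $P_u\ne0$.
  Let $\psi_0$ be the character in which the highest weight $\kappa+u$ has multiplicity $P_u$.
  Weyl's dimension and character formulas give
  \begin{align*}
    \psi_0(1)\le\ell^{O(1)}P(0),
    \qquad
    |\psi_0(t)|\sqrt{J(t)}\le\sum_{w\in W}|P(wt)|.
  \end{align*}

  On $U$ we have $J\le C\ell^{-rh}$, so $\int_UJ\,d\nu\le C\ell^{-r(h+1)}$.
  Discard the $W$-translates of $U$ and of the exceptional set of Thm.~\ref{thm:poly}, as well as the set $\{J\le\ell^{-a}\}$.
  By eq.~\eqref{eq:weyl} this loses probability at most $C\ell^{-r(h+1)}$.
  On the remainder, $|\psi_0|\le|W|\ell^{-b-1}$.

  Finally, regard $\psi_0$ as a character of $G^0$ and put $\psi=\Ind_{G^0}^G(\psi_0+\overline{\psi_0})$.
  This vanishes off $G^0$.
  On $G^0$ it is a sum of $2|\Gamma|$ functions, each with modulus distributed like $|\psi_0|$, and a union bound gives the claim.
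\end{proof}

\subsection{Two representations with similar traces}

We will multiply an irreducible character by a power of $1+2\psi$.
As the test sees exact values, we need to know that a factor close to $1$ changes the law only slightly in total variation.
This follows from an integration by parts of the kind used in~\cite{nourdin}.

\begin{proposition}
  \label{prop:tv}
  Let $f:\rr^j/\zz^j\to\rr^k$ be a trigonometric polynomial whose derivative has rank $k$ somewhere, and let $u$ be uniform on $[0,1]^j$.
  There are $C$ and $c_0\in(0,1]$, depending only on $f$, with the following property.
  For every $y\in\rr^j$ and every real function $e$ on the cube with $\|e\|_{C^2}\le\tau$, the laws of $f(y+u)(1+e(u))$ and $f(u)$ are within total variation distance $C\tau^{c_0}$.
\end{proposition}
\begin{proof}
  We may assume that $\tau$ is small, and we put $\sigma=\tau^{1/3}$.
  The function $\Xi=\det(Df\,Df^T)$ is a non-zero trigonometric polynomial.
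  Factoring it in one variable at a time shows that $\nu\{\Xi\le2\sigma\}\le C\sigma^c$ for some $c\in(0,1]$.
  Choose a smooth cutoff $0\le w\le1$, compactly supported in the part of the open cube where $\Xi(y+u)\ge\sigma$, with $\int(1-w)\le C\sigma^c$ and $|\nabla w|\le C/\sigma$.

  For $\theta\in[0,1]$ let $f_\theta(u)=f(y+u)(1+\theta e(u))$.
  On the support of $w$ we have $\det(Df_\theta Df_\theta^T)\ge\sigma/2$.
  There the vector field $v=Df_\theta^T(Df_\theta Df_\theta^T)^{-1}ef_0$ satisfies $Df_\theta\,v=\partial_\theta f_\theta$, $|v|\le C\tau/\sigma$ and $|Dv|\le C\tau/\sigma^2$.
  So for any smooth test function with $|F|\le1$,
  \begin{align*}
    \Big|\frac{d}{d\theta}\int F(f_\theta)\,w\,du\Big|
    =\Big|\int F(f_\theta)\operatorname{div}(wv)\,du\Big|
    \le\frac{C\tau}{\sigma^2}=C\sigma .
  \end{align*}
  The laws of $f_0(u)$ and $f_1(u)$ are thus within $C\sigma^c$, and $f_0(u)$ has the law of $f(u)$.
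\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
  \emph{A family of irreducible characters.}
  Let $q=|\Phi^+|$, and fix a dominant weight $\lambda$ of $G^0$ with trivial stabilizer in $\Gamma$.
  For odd $N\ge1$, the weight $N(\lambda+\varrho)-\varrho$ is again a dominant weight of $G^0$ with trivial stabilizer.
  By Mackey's criterion, its character induces an irreducible character $\chi_N$ of $G$.
  This vanishes off $G^0$ and has dimension $N^q\chi_1(1)$.

  Write the maximal torus of the simply connected cover of $G^0$ as $\rr^j/\zz^j$.
  Let $\Delta$ be $i^{-q}$ times the Weyl denominator, so that $\Delta$ is real and $\Delta^2=J$.
  With $f=\chi_1\Delta$, the character formula reads
  \begin{align}
    \label{eq:dilate}
    \chi_N(t)=f(Nt)/\Delta(t).
  \end{align}

  Prop.~\ref{prop:tv} applies to $f$.
  If $\chi_1$ is real, then $f$ is real and non-constant, and we take $k=1$.
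  Otherwise $\chi_1$ and $\overline{\chi_1}$ share no constituent on $G^0$, because each is induced from any of its constituents.
  Order frequencies by a generic linear functional in the positive chamber.
  The leading frequencies of $f$ and $\bar f$ are then distinct strictly dominant weights of equal length, hence linearly independent.
  So $df\wedge d\bar f\ne0$, and we take $k=2$.

  \emph{The pair.}
  Fix an integer $b\ge r(h+1)/c_0$, put $\tau=\ell^{-b}$, and take $\psi$ from Prop.~\ref{prop:small}.
  Let $N$ be the least odd integer above $\psi(1)^{q+2}\tau^{-2}$, and set
  \begin{align*}
    \phi=(1+2\psi)^q,\qquad N'=N(1+2\psi(1)).
  \end{align*}
  Then $\chi_{N'}$ is irreducible and $\chi_N\phi$ is reducible.
  They have the same dimension, and its logarithm is at most $C\ell^r\log\ell$.
  Both vanish off $G^0$, so it suffices to compare them on $G^0$.

  \emph{Comparison of the laws.}
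  Let $x$ have density $J/|W|$ on the torus, and let $u$ be independent and uniform on $[0,1]^j$.
  We show that both laws are close to that of $f(u)/\Delta(x)$.
  Since $J$ is smooth, the law of $x+u/N$ is within $O(1/N)$ of that of $x$, so we may evaluate $\chi_N\phi$ at this point.
  By eq.~\eqref{eq:dilate} its value is
  \begin{align*}
    \frac{f(Nx+u)\,(1+e_x(u))}{\Delta(x)},
    \qquad
    1+e_x(u)=\phi(x+u/N)\,\frac{\Delta(x)}{\Delta(x+u/N)}.
  \end{align*}

  With probability $1-O(\ell^{-r(h+1)})$ we have $|\psi(x)|\le\tau$ and $|\Delta(x)|\ge\tau$.
  The weights of $\psi$ have size $O(\psi(1))$, as one sees by restricting to root subgroups.
  Hence $\|\phi\|_{C^2}\le C\psi(1)^{q+2}$, and our choice of $N$ gives $\|e_x\|_{C^2}=O(\tau)$ for all such $x$.
  Apply Prop.~\ref{prop:tv} conditionally on $x$.
  The law of $\chi_N\phi$ on $G^0$ is then within $O(\ell^{-r(h+1)}+\tau^{c_0})=O(\ell^{-r(h+1)})$ of that of $f(u)/\Delta(x)$.
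  The same argument with $(N',1)$ in place of $(N,\phi)$ applies to $\chi_{N'}$.

  It remains to take $\ell=\lfloor c(\log d/\log\log d)^{1/r}\rfloor$, with $c$ so small that the common dimension is at most $d$.
\end{proof}

\section{Time complexity}
\label{sec:time}

We adopt the assumptions of Result~\ref{res:time}, and write $\tilde\pi$ and $\tilde\rho(g)$ for the available approximations.
Their errors have Frobenius norm at most $n\epsilon_0$.
An \emph{invariant projection} is an orthogonal projection that commutes with $\rho$.
The first observation is that an error in the subspace affects the traces only to second order.

\begin{proposition}
  \label{prop:trace}
  Let $\pi_0$ be an invariant projection with $\|\pi-\pi_0\|_F\le\epsilon$, and let $\chi$ be the character of its range.
  Then $\chi(1)=\tr\pi$, and $|\tr(\tilde\pi\tilde\rho(g))-\chi(g)|\le1/8$ for all $g$.
\end{proposition}
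\begin{proof}
  Projections at distance less than $1$ have equal rank.
  Since $\rho(g)$ commutes with $\pi_0$, only the two diagonal blocks of $\pi-\pi_0$ contribute to $\tr((\pi-\pi_0)\rho(g))$.
  One block is negative and the other positive semi-definite, so their trace norms add up to
  \begin{align*}
    \tr(\pi_0(1-\pi))+\tr((1-\pi_0)\pi)=\|\pi-\pi_0\|_F^2\le1/16.
  \end{align*}
  Passing to $\tilde\pi$ and $\tilde\rho$ adds an error of at most $3n^{3/2}\epsilon_0\le0.03$.
\end{proof}

For invariance we follow~\cite{mrbg} in measuring the distance to the commutant.
We avoid matrix products by using random vectors, as in Freivalds' test~\cite{freivalds}.

\begin{proposition}
  \label{prop:inv}
  Let $\delta$ be the Frobenius distance from $\pi$ to the set of invariant projections.
  One can distinguish $\delta\le\epsilon/2$ from $\delta>\epsilon$, with error probability at most $p$, in time $O(n^2\log(1/p))$.
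\end{proposition}
\begin{proof}
  Let $X=\ee[\rho(g)\pi\rho(g)^\dagger]$ be the projection of $\pi$ onto the commutant, with eigenvalues $x_i\in[0,1]$.
  Put $\gamma=\|\pi-X\|_F$, so that $\gamma^2=\sum_ix_i(1-x_i)$.
  The spectral projection of $X$ for $(1/2,1]$ is invariant, and its squared distance from $\pi$ is $\sum_i\min\{x_i,1-x_i\}\le2\gamma^2$.
  Hence $\gamma\le\delta\le\sqrt2\gamma$.

  The norm $\|[\rho(g),\pi]\|_F$ is at most $2\gamma$ and has mean square $2\gamma^2$.
  Passing to the approximations changes it by at most $5n\epsilon_0\le\epsilon/20$.
  Let $v\in\{\pm1\}^n$ be uniform and $Y=\|[\tilde\rho(g),\tilde\pi]v\|^2$, which can be computed in time $O(n^2)$.
  Any matrix $A$ satisfies $\ee\|Av\|^2=\|A\|_F^2$ and $\ee\|Av\|^4\le3\|A\|_F^4$.
  Therefore
  \begin{align*}
    |\sqrt{\ee Y}-\sqrt2\gamma|\le\epsilon/20,
    \qquad
    \ee Y^2\le3(2\gamma+\epsilon/20)^2\,\ee Y=O\big((\ee Y+\epsilon^2)^2\big).
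  \end{align*}
  So $\ee Y\le0.58\epsilon^2$ if $\delta\le\epsilon/2$, and $\ee Y\ge0.9\epsilon^2$ if $\delta>\epsilon$.
  By Chebyshev's inequality, the mean of a constant number of samples lies on the correct side of $0.75\epsilon^2$ with probability at least $0.9$.
  Take the majority of $O(\log(1/p))$ repetitions.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:time}]
  Run the test of Prop.~\ref{prop:inv}, and run Alg.~\ref{alg:cap} with $B=C\BB(d)$ and $y_i=\tr(\tilde\pi\tilde\rho(g_i))$.
  Accept if both do.
  The trace of a product of two matrices costs $O(n^2)$, which gives the runtime.

  If no invariant projection is within $\epsilon$ of $\pi$, the first test accepts with probability at most $p$.
  If one with reducible range is, the second test accepts with probability at most $p$, by Prop.~\ref{prop:trace} and Thm.~\ref{thm:upper}.
  If one with irreducible range is within $\epsilon/2$, each test rejects with probability at most $p$.
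\end{proof}

\appendix

\section{Small polynomials with non-negative integer coefficients}
\label{app:poly}

Here we prove Thm.~\ref{thm:poly}.
Minkowski's theorem readily gives a small polynomial with integer coefficients of both signs, and the work lies in making them non-negative.
We start from a small real polynomial with non-negative coefficients, which are very large near the origin.
We round its coefficients upwards, from the outside in, and push the rounding errors towards the origin.
Near the origin we can afford corrections of either sign.
Some directions are resonant and have to be rounded along a whole sublattice at once, which leads to an induction on the rank.

\subsection{Notation}

The notation of this appendix is independent of the main text.
Fix $r$ and $a$, and let $A\in[\log\ell,\ell]$ be a parameter, to be chosen last.
We write $\poly$ for any quantity bounded by $\ell^C$.
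All constants, including the threshold for $\ell$ being large, depend only on $r$ and $a$, and in particular \emph{not on $A$}.
Put $M=\exp(A\ell^r)$.
Then $\log M\le\poly$, while each $\poly$ is less than $M$ for large $\ell$.

Let $e_v(t)=e^{2\pi i\,v\cdot t}$.
For a lattice $\Lambda\subset\zz^r$, let $\rr[\Lambda]$ and $\zz[\Lambda]$ be the real and integer spans of $\{e_v:v\in\Lambda\}$.
The \emph{degree} of a polynomial $E$ is the largest Euclidean length of a frequency, and $|E|_1$ is the sum of the moduli of its coefficients.

The tent function $\prod_i\ell(1-\ell|t_i|)_+$ vanishes off $U$.
It has mean $1$, non-negative Fourier coefficients and Lipschitz constant $\poly$.
A Fej\'er mean $K=\sum_vc_ve_v$ of order $\poly$ therefore satisfies
\begin{align*}
  c_v=c_{-v}\ge0,\qquad c_0=1,\qquad 0\le K\le\ell^r,\qquad K\le\tfrac12\ \text{ off }U.
\end{align*}
Its frequencies lie in $V=\{v\in\zz^r:|v|\le L\}$ for some $1\le L\le\poly$.

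Let $\LL$ be the family of lattices $\zz^r\cap\mathrm{span}(V')$ with $V'\subset V$.
It contains $0$ and $\zz^r$, and $|\LL|\le|V|^r\le\poly$.
For $\Lambda\in\LL$ put $K_\Lambda=\sum_{v\in\Lambda}c_ve_v$.
This is the average of the translates of $K$ by the annihilator of $\Lambda$, so $K_\Lambda\ge0$.
Note that $K_0=1$.
For a subset $X$ of the torus, define
\begin{align*}
  \|E\|_{\Lambda,X}^2=\int_{t\notin X}|E|^2e^{-2AK_\Lambda}\,d\nu .
\end{align*}
Multiplication by $e_v$ preserves this seminorm, and $\|E\|_{\Lambda,X}\le\sup_{t\notin X}|E(t)|$.

\subsection{Rounding with both signs}

The first proposition provides the filters that move rounding errors.

\begin{proposition}
  \label{prop:filter}
  There is $1\le D\le\poly$ with the following property.
  Let $\Lambda'\subset\Lambda$ be in $\LL$, and let $\omega\in\rr^r$ satisfy $\omega\cdot v\ne0$ for all $v\in(V\cap\Lambda)\setminus\Lambda'$.
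  Let $V_-$ be the set of those $v$ among these for which $\omega\cdot v<0$.
  Then there is a polynomial $H$ with non-negative coefficients such that every frequency of $H-1$ is a non-empty sum of elements of $V_-$, and
  \begin{align*}
    \deg H\le D,\qquad |H|_1\le M,\qquad |H|\le2e^{A(K_\Lambda-K_{\Lambda'})}.
  \end{align*}
\end{proposition}
\begin{proof}
  The polynomial $Y=2A\sum_{v\in V_-}c_ve_v$ has real part $A(K_\Lambda-K_{\Lambda'})$, and $|Y|_1\le\log M$.
  Take $H=\sum_{j\le m}Y^j/j!$ with $m=\lceil10\log M\rceil$, and $D=mL$.
  Then $|H|_1\le M$ and $|H-e^Y|\le\sum_{j>m}(e/10)^j\le1/M\le|e^Y|$.
\end{proof}

\begin{proposition}
  \label{prop:minkowski}
  For each non-zero $\Lambda\in\LL$ there is a non-zero $Q\in\zz[\Lambda]$ with $\deg Q\le\poly$, $|Q|_1\le M^2$ and $\|Q\|_{\Lambda,\emptyset}\le\poly\cdot e^{-A}$.
\end{proposition}
\begin{proof}
  Let $\Omega_j=\{u\in\Lambda:|u|\le jD\}$.
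  Some $1\le j\le\ell^2$ satisfies $|\Omega_{j-1}|\ge(1-1/\ell)|\Omega_j|$, since otherwise $e^\ell\le|\Omega_{\ell^2}|\le\poly$.
  Take $\omega$ with rationally independent coordinates, and let $H$ be the filter of Prop.~\ref{prop:filter} for $\Lambda'=0$.
  Then $\|H\|_{\Lambda,\emptyset}\le2e^{-A}$.

  Order the vectors $e_u$, $u\in\Omega_j$, by increasing $\omega\cdot u$, and orthogonalize them for the norm $\|\cdot\|_{\Lambda,\emptyset}$.
  Every Gram--Schmidt vector has length at most $1$.
  For $u\in\Omega_{j-1}$ the length is at most $2e^{-A}$, because $e_uH-e_u$ is a real combination of earlier vectors.
  The integer span of the $e_u$ thus has covolume at most $(2e^{-A})^{(1-1/\ell)|\Omega_j|}\le(2e^{1-A})^{|\Omega_j|}$.
  By Minkowski's theorem it contains $Q\ne0$ of norm at most $2e^{1-A}\sqrt{|\Omega_j|}$.
  Finally, $|Q|_1\le\sqrt{|\Omega_j|}\,M\|Q\|_{\Lambda,\emptyset}\le M^2$.
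\end{proof}

To round against $Q$, we need to divide by it away from its zeros.
From now on let $\eta=\ell^{-a}/(6|\LL|)$.

\begin{proposition}
  \label{prop:inverse}
  For $Q$ as in Prop.~\ref{prop:minkowski}, there is $S\in\rr[\Lambda]$ of degree $\poly$ such that $|1-SQ|\le2$ everywhere, and $|1-SQ|\le e^{-A}$ outside a set of measure at most $\eta$.
\end{proposition}
\begin{proof}
  In the variables $z_j=e^{2\pi it_j}$, write $Q=z^{-\beta}q(z)$, where $z^\beta$ and $q$ are ordinary polynomials of total degree at most $n$, with $1\le n\le\poly$.
  Put $\lambda=rn^2(n+1)^r/\eta$.

  For a non-zero polynomial $R$ of degree at most $n$, we have $|\partial R/\partial z_j|\le\lambda|R|$ outside a subset of the torus of measure $n^2/\lambda$.
  Indeed, with the other variables fixed, the inequality holds unless $z_j$ is within $n/\lambda$ of one of at most $n$ roots.
  Apply this to $q$ and all its non-zero partial derivatives, and to all $j$.
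  Outside a set of measure $\eta$ we obtain $|\partial^\alpha q|\le\lambda^{|\alpha|}|q|$ for every multi-index $\alpha$.

  One of these derivatives is a non-zero integer, so $|q(z)|\ge\lambda^{-n}$ at such points.
  Taylor's formula also gives $|q(z+w)-q(z)|\le(e^{\lambda\|w\|_1}-1)|q(z)|$ there.
  Hence, with $\sigma=1/(200r\lambda)$, the set
  \begin{align*}
    Z=\big\{t:\ |Q(t+\zeta)|\ge\lambda^{-n}/4\ \text{ for all }\zeta\in\cc^r\text{ with }\|\zeta\|_\infty\le3\sigma\big\}
  \end{align*}
  has measure at least $1-\eta$.
  It is invariant under $t\mapsto-t$ and under the annihilator of $\Lambda$.

  Let $m>r$.
  Let $\varphi$ be the indicator function of the $\sigma$-neighbourhood of $Z$ in the maximum metric, convolved $m$ times with the uniform density on $[-\sigma/m,\sigma/m]^r$.
  Then $0\le\varphi\le1$, $\varphi=1$ on $Z$, and $\varphi$ is supported within $2\sigma$ of $Z$.
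  For $k\le m$, its $k$-th derivative in any one coordinate is bounded by $(m/\sigma)^k$.
  By Cauchy's estimate, the same derivative of $1/Q$ is bounded by $4\lambda^n(m/\sigma)^k$ on the support of $\varphi$.
  Leibniz' rule and integration by parts now bound the Fourier coefficient of $\varphi/Q$ at $u\ne0$ by
  \begin{align*}
    4\lambda^n\Big(\frac{m}{\pi\sigma\|u\|_\infty}\Big)^m .
  \end{align*}

  Let $S$ be the part of the Fourier series of $\varphi/Q$ with $\|u\|_\infty\le m/\sigma$.
  The symmetries of $Z$ show that $S\in\rr[\Lambda]$.
  Summing the tail gives $|SQ-\varphi|\le CM^2\lambda^n\pi^{-m}(m/\sigma)^r$, which is at most $e^{-A}$ for a suitable $m\le\poly$.
\end{proof}

For every non-zero $\Lambda\in\LL$, fix such $Q$ and $S$ and a non-zero vector $v_\Lambda\in V\cap\Lambda$.
Let $X$ be the union, over all these $\Lambda$, of the exceptional sets of Prop.~\ref{prop:inverse} and the strips $\{t:\mathrm{dist}(v_\Lambda\cdot t,\zz)\le\eta\}$.
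Then $\nu(X)\le3\eta|\LL|=\ell^{-a}/2$.
This one set serves for everything that follows, and we abbreviate $\|\cdot\|_\Lambda=\|\cdot\|_{\Lambda,X}$.

\begin{proposition}
  \label{prop:signed}
  For each non-zero $\Lambda\in\LL$ and each $\theta\in[0,1]$, there is $E\in\theta+\zz[\Lambda]$ with $\deg E\le\poly$, $|E|_1\le M^3$ and $\|E\|_\Lambda\le\poly\cdot e^{-A}$.
\end{proposition}
\begin{proof}
  Split $\theta S=\lfloor\theta S\rfloor+\{\theta S\}$ into its coefficientwise integer and fractional parts, and put
  \begin{align*}
    E=\theta-\lfloor\theta S\rfloor Q=\theta(1-SQ)+\{\theta S\}Q .
  \end{align*}
  Both $1-SQ$ and $\{\theta S\}$ have $\poly$ many coefficients, each of modulus at most $2$.
  The bounds now follow from Props.~\ref{prop:minkowski} and~\ref{prop:inverse}.
\end{proof}

\subsection{Rounding upwards}

\begin{proposition}
  \label{prop:positive}
  For each $\Lambda\in\LL$ and each $\theta\in[0,1]$, there is $E\in\theta+\zz[\Lambda]$ with non-negative coefficients such that
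  \begin{align}
    \label{eq:bounds}
    \deg E\le\poly,\qquad |E|_1\le M^C,\qquad \|E\|_\Lambda\le\poly\cdot e^{-A}.
  \end{align}
  If $\Lambda\ne0$, one can take $E\ne0$.
\end{proposition}
\begin{proof}
  We use induction on the rank of $\Lambda$.
  There are at most $r$ steps, so the constants may grow at each of them.
  For $\Lambda=0$ take $E=\theta$.
  Now let $\Lambda\ne0$, and let $N\le\poly$ bound the degrees in Prop.~\ref{prop:signed} and in all cases of smaller rank.

  \emph{Step 1: resonances.}
  Define $R_0=0$ and
  \begin{align*}
    T_k=R_kN+(N+D)^2,\qquad R_{k+1}=R_k+L^r(T_k+LR_k),
  \end{align*}
  and put $R=R_r\le\poly$.
  Let $\omega\in\Lambda$ with $|\omega|>R$.
  We claim that there is $\Lambda'\subsetneq\Lambda$ in $\LL$, of some rank $k$, such that
  \begin{align}
    \label{eq:resonance}
    |\mathrm{proj}_{\Lambda'}\omega|\le R_k,
    \qquad
    |\omega\cdot v|>T_k\quad\text{for all }v\in(V\cap\Lambda)\setminus\Lambda',
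  \end{align}
  where $\mathrm{proj}_{\Lambda'}$ is the orthogonal projection onto the span of $\Lambda'$.

  Start from $\Lambda'=0$.
  If some $v$ violates the second condition, replace $\Lambda'$ by $\zz^r\cap\mathrm{span}(\Lambda',v)$.
  The component $v^\perp$ of $v$ orthogonal to the old $\Lambda'$ has length at least $L^{-r}$, because $|v^\perp|^2$ is a ratio of Gram determinants of independent vectors in $V$.
  Moreover $|\omega\cdot v^\perp|\le T_k+LR_k$.
  So the first condition holds for the new lattice, with $k+1$ in place of $k$.
  The process cannot reach $\Lambda$, because $|\omega|>R$.
  It therefore stops at a lattice satisfying~\eqref{eq:resonance}.

  \emph{Step 2: moving a fractional part inwards.}
  Given such an $\omega$ and any $\theta'\in[0,1]$, take $E'\in\theta'+\zz[\Lambda']$ from the induction hypothesis.
  Take $H$ from Prop.~\ref{prop:filter} for $\Lambda'\subset\Lambda$ and $\omega$, and put
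  \begin{align*}
    E_{\omega,\theta'}=e_\omega E'H=e_\omega E'+e_\omega E'(H-1).
  \end{align*}
  This polynomial has non-negative coefficients and frequencies within $N+D$ of $\omega$.
  It satisfies $|E_{\omega,\theta'}|_1\le M|E'|_1$ and $\|E_{\omega,\theta'}\|_\Lambda\le2\|E'\|_{\Lambda'}$.

  A frequency of the second summand has the form $\omega+u'+u$, where $u'\in\Lambda'$, $|u'|\le N$, $|u|\le D$ and $\omega\cdot u<-T_k$.
  Hence
  \begin{align*}
    |\omega+u'+u|^2-|\omega|^2\le2R_kN-2T_k+(N+D)^2<0 .
  \end{align*}
  So the coefficient of $E_{\omega,\theta'}$ at $\omega$ is $\theta'$ modulo $1$, and all its other non-integer coefficients sit at frequencies strictly shorter than $\omega$.

  \emph{Step 3: rounding.}
  Start from
  \begin{align*}
    F=(2m+1)M^4\cos^{2m}(\pi v_\Lambda\cdot t)\sum_{u\in\Lambda,\ |u|\le R+N}e_u .
  \end{align*}
  The power of the cosine lies in $\rr[\Lambda]$, has non-negative coefficients, and has constant term at least $1/(2m+1)$.
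  So $F$ has non-negative coefficients, and those at $u\in\Lambda$ with $|u|\le R+N$ are at least $M^4$.
  Off $X$, the power of the cosine is at most $e^{-2m\eta^2}$.
  A suitable $m\le\poly$ thus gives $\|F\|_\Lambda\le e^{-A}$ and $|F|_1\le M^5$.

  Go through the points $\omega\in\Lambda$ with $R<|\omega|\le\deg F$ in order of non-increasing length.
  At each one, add $E_{\omega,\theta'}$, with $\theta'$ chosen to make the current coefficient at $\omega$ an integer.
  By Step~2 this preserves integrality at all points treated earlier and at all points longer than $\deg F$.
  At the end, no coefficient has decreased, and all coefficients outside the ball of radius $R$ are integers.

  Finally, for each $\omega\in\Lambda$ with $|\omega|\le R$, add $e_\omega$ times a polynomial from Prop.~\ref{prop:signed}.
  Choose it to make the coefficient at $\omega$ an integer if $\omega\ne0$, and congruent to $\theta$ if $\omega=0$.
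  These additions affect only frequencies of length at most $R+N$, and change each coefficient by at most $\poly\cdot M^3<M^4$.
  The result $E$ therefore lies in $\theta+\zz[\Lambda]$, has non-negative coefficients, and has a positive constant term.
  It is a sum of $\poly$ many polynomials that satisfy~\eqref{eq:bounds}, so it satisfies~\eqref{eq:bounds} with larger constants.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:poly}]
  Let $P$ be the polynomial of Prop.~\ref{prop:positive} for $\Lambda=\zz^r$ and $\theta=0$.
  Since $K\le1/2$ off $U$,
  \begin{align*}
    \int_{t\notin U\cup X}|P|^2\,d\nu\le e^A\|P\|_{\zz^r}^2\le\poly\cdot e^{-A}.
  \end{align*}
  The factor $\poly$ does not depend on $A$.
  So we can take $A=C'\log\ell$, with a constant $C'\ge1$ that makes the right-hand side at most $\ell^{-3a}/2$.
  By Markov's inequality, $|P|>\ell^{-a}$ holds on a subset of the complement of $U\cup X$ of measure at most $\ell^{-a}/2$.
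  Together with $\nu(X)\le\ell^{-a}/2$, this is the required smallness.
  Lastly, $\log P(0)=\log|P|_1\le C\log M=CC'\ell^r\log\ell$.
\end{proof}

\end{document}
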